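\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bzero}{\boldsymbol{0}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\title{A Short Proof of Identifiability and Asymptotics for\\
Homogeneous Linear ODE Systems from Discrete Observations}
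\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A basic problem in learning Ordinary Differential Equations (ODEs) is to recover a linear system from samples of one trajectory. Wang et al.\ (2024) showed that $d+1$ equally-spaced samples identify a $d$-dimensional homogeneous system if its initial state is cyclic and its eigenvalues are real and distinct. They also showed that, with noisy samples, the Nonlinear Least Squares (NLS) estimator is consistent and asymptotically normal. This paper gives short, self-contained proofs of all three theorems. Identifiability follows from interpolation and commutation. For the other two theorems, variation of constants puts the model exactly in the form of a linear regression, whose design depends on the parameter but has full rank at every parameter value. One inequality then gives consistency together with the $n^{-1/2}$ rate, and one differentiation gives normality. The only limit theorem we import is the central limit theorem. The same argument bounds the mean squared error and shows that the asymptotic results need no condition on the eigenvalues.
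\end{abstract}

\section{Introduction}\label{sec:intro}

Linear Ordinary Differential Equations (ODEs) are among the most common models of dynamics in the sciences. The entries of the coefficient matrix record which variables act on which, so one wants both to estimate them and to attach confidence sets to the estimates. Often the only data are discrete, noisy samples of a single trajectory.

\citet{wang2024} laid the foundation for this task in three theorems: identifiability from equally-spaced samples (their Theorem~4), consistency of the Nonlinear Least Squares (NLS) estimator (Theorem~9), and its asymptotic normality (Theorem~12). However, the proofs are long, and each builds on the previous one. They use a classification of real matrix logarithms, a uniform convergence theorem, a consistency theorem for M-estimators, a spectral formula for the derivative of the matrix exponential, and entrywise computations of the gradient and the Hessian.

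We reprove all three theorems at full strength with none of these tools. Our contributions are the following.

\textbf{Prove identifiability without matrix logarithms.} Interpolation shows that the samples span the state space. Any competing matrix must then commute with the true one-step propagator, and this determines it.

\textbf{Prove consistency and normality from one identity.} We write the difference between a candidate trajectory and the true one as $S_{\bth}(t)(\bth-\bth^*)$, with no remainder. The differential equation shows at once that $S_{\bth}$ is injective for every $\bth$. This single fact provides both the global separation needed for consistency and the invertibility needed for normality. The noise is handled by one summation by parts.

\textbf{Obtain stronger statements from the same proof.} The asymptotic theorems no longer depend on the identifiability theorem, and they hold for repeated and complex eigenvalues. Consistency comes with an $O(1/n)$ bound on the mean squared error.

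\section{Identifiability from Discrete Observations}\label{sec:ident}

For $A\in\R^{d\times d}$ and $\bx_0\in\R^d$, both unknown, consider the system
\begin{equation}\label{eq:ode}
\dot{\bx}(t)=A\bx(t),\qquad \bx(0)=\bx_0,
\end{equation}
with trajectory $e^{At}\bx_0$. We keep the definitions and the assumption labels of \citet{wang2024}.

\begin{definition}
Let $\bx_k=e^{At_k}\bx_0$ for $k=1,\dots,N$. System \eqref{eq:ode} is $(\bx_0,A)$ identifiable from $\bx_1,\dots,\bx_N$ if $(\bx_0,A)$ is the only pair $(\bx_0',A')\in\R^d\times\R^{d\times d}$ with $e^{A't_k}\bx_0'=\bx_k$ for all $k$.
\end{definition}

\begin{theorem}\label{thm:ident}
Assume that
\begin{enumerate}
\item[\textnormal{A1}] the vectors $\bx_0,A\bx_0,\dots,A^{d-1}\bx_0$ form a basis of $\R^d$;
\item[\textnormal{A2}] the $d$ eigenvalues of $A$ are real and distinct.
\end{enumerate}
Then, for every $t_1\ge0$ and $\Delta t>0$, system \eqref{eq:ode} is $(\bx_0,A)$ identifiable from its values at the times $t_k=t_1+(k-1)\Delta t$, $k=1,\dots,d+1$.
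\end{theorem}

Appendix~\ref{app:ident} contains the proof. As in \citet{stanhope2014} and \citet{wang2024}, we first recover $e^{A\Delta t}$ and then $A$. One interpolation replaces the two Vandermonde systems in the first stage, and commutation replaces the theorem on real logarithms in the second.

\section{Asymptotic Properties of the NLS Estimator}\label{sec:asym}

We now turn to noisy data. Put $p=d+d^2$ and regard $\bth=(\bx_0,A)$ as a vector in $\R^p$, listing $A$ row by row. We write $\partial_j$ for the derivative in the $j$th coordinate of $\bth$, and $\|\cdot\|$ for the Euclidean norm and the associated operator norm.

\medskip\noindent\textbf{Measurement model.} The true parameter $\bth^*=(\bx_0^*,A^*)$ lies in a parameter space $\Theta\subset\R^p$. With $\bx^*(t)=e^{A^*t}\bx_0^*$ and a fixed $0<T<\infty$, the data are
\[
\by_i=\bx^*(t_i)+\beps_i,\qquad t_i\in[0,T],\quad i=1,\dots,n.
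\]

\noindent\textbf{NLS method.} The empirical and population criteria are
\[
M_n(\bth)=\frac1n\sum_{i=1}^n\|\by_i-e^{At_i}\bx_0\|^2,\qquad
M(\bth)=\frac1T\int_0^T\|\bx^*(t)-e^{At}\bx_0\|^2\,dt .
\]
The NLS estimator $\hat{\bth}_n$ is any measurable minimizer of $M_n$ over $\Theta$.

\medskip\noindent\textbf{Assumptions.} Besides A1 for $\bth^*$, we use the following. (The label A3 in \citet{wang2024} concerns only degraded observations.)
\begin{enumerate}
\item[A4] $\Theta$ is compact.
\item[A5] $\beps_1,\beps_2,\dots$ are i.i.d., centred, and have covariance $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)$ with $0<\sigma_j^2<\infty$.
\item[A6] $t_i=(i-1)T/(n-1)$ for $i=1,\dots,n$.
\item[A7] $\Theta$ contains a neighbourhood of $\bth^*$.
\end{enumerate}
The positive constants $c$, $C$ and $n_0$ depend only on $d$, $T$, $\Theta$ and $\bth^*$. The value of $C$ may change from line to line.

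\subsection{An Exact Linear Representation}\label{sec:linear}

For $\bth=(\bx_0,A)$, define the $d\times p$ matrix $S_{\bth}(t)$ by its action on $\bxi=(\bv,E)\in\R^d\times\R^{d\times d}=\R^p$:
\begin{equation}\label{eq:S}
S_{\bth}(t)\bxi=e^{At}\bv+\int_0^te^{A(t-s)}E\,\bx^*(s)\,ds .
\end{equation}
It is a smooth function of $(\bth,t)$. By variation of constants, $\bw(t)=S_{\bth}(t)\bxi$ is the unique solution of
\begin{equation}\label{eq:forced}
\dot{\bw}=A\bw+E\bx^*,\qquad \bw(0)=\bv .
\end{equation}
The difference $e^{At}\bx_0-\bx^*(t)$ solves \eqref{eq:forced} with $\bv=\bx_0-\bx_0^*$ and $E=A-A^*$. Hence, for every $\bth\in\R^p$,
\begin{equation}\label{eq:key}
e^{At}\bx_0-\bx^*(t)=S_{\bth}(t)\,\bh,\qquad\text{where }\bh=\bth-\bth^* .
\end{equation}
As in linear regression, we introduce
\begin{gather*}
\Gamma_n(\bth)=\frac1n\sum_{i=1}^nS_{\bth}(t_i)^\top S_{\bth}(t_i),\qquad
\Gamma(\bth)=\frac1T\int_0^TS_{\bth}(t)^\top S_{\bth}(t)\,dt,\\
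\bb_n(\bth)=\frac1n\sum_{i=1}^nS_{\bth}(t_i)^\top\beps_i .
\end{gather*}
By \eqref{eq:key}, the $i$th residual is $\beps_i-S_{\bth}(t_i)\bh$. Expanding the squares gives
\begin{equation}\label{eq:quad}
M_n(\bth)-M_n(\bth^*)=\bh^\top\Gamma_n(\bth)\bh-2\bh^\top\bb_n(\bth),
\qquad M(\bth)=\bh^\top\Gamma(\bth)\bh .
\end{equation}
Our only lemma says that the quadratic term is uniformly positive and the linear term is uniformly small. Using A4, fix a closed ball $K\supset\Theta$.

\begin{lemma}\label{lem:main}
Let \textnormal{A1} hold for $\bth^*$, and assume \textnormal{A4--A6}. There are random variables $\rho_n\ge0$ with $\E\rho_n^2\le(1+T)^2\tr(\Sigma)/n$ such that, for all $n\ge n_0$, $\bth\in K$ and $j\le p$,
\begin{enumerate}
\item[\textnormal{(a)}] $\Gamma(\bth)\succeq cI$ and $\Gamma_n(\bth)\succeq cI$;
\item[\textnormal{(b)}] $\|\bb_n(\bth)\|\le C\rho_n$ and $\|\partial_j\bb_n(\bth)\|\le C\rho_n$.
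\end{enumerate}
\end{lemma}

The lemma is proved in Appendix~\ref{app:lemma}. Part (a) is read off from \eqref{eq:forced}. For part (b) we sum by parts in time, which separates the noise from the parameter.

\subsection{Consistency}

\begin{theorem}\label{thm:cons}
Let \textnormal{A1} hold for $\bth^*$, and assume \textnormal{A4--A6}. Then
\[
\E\|\hat{\bth}_n-\bth^*\|^2\le C\tr(\Sigma)/n\qquad\text{for all }n\ge n_0 .
\]
In particular, $\hat{\bth}_n\xrightarrow{p}\bth^*$ as $n\to\infty$.
\end{theorem}

The proof, in Appendix~\ref{app:cons}, inserts Lemma~\ref{lem:main} into \eqref{eq:quad}. Since both hold on all of $\Theta$, there is no need to show first that $\hat{\bth}_n$ is near $\bth^*$.

\subsection{Asymptotic Normality}

\begin{theorem}\label{thm:normal}
Let \textnormal{A1} hold for $\bth^*$, and assume \textnormal{A4--A7}. Then
\[
\sqrt n\,(\hat{\bth}_n-\bth^*)\xrightarrow{d}N(\bzero,H^{-1}VH^{-1})\qquad\text{as }n\to\infty,
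\]
where $H=\nabla^2M(\bth^*)$ and $V=\lim_{n\to\infty}\var\big(\sqrt n\,\nabla M_n(\bth^*)\big)$. Both matrices are positive definite and, with $S=S_{\bth^*}$,
\begin{equation}\label{eq:HV}
H=\frac2T\int_0^TS(t)^\top S(t)\,dt,\qquad
V=\frac4T\int_0^TS(t)^\top\Sigma\,S(t)\,dt .
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:normal}, differentiates \eqref{eq:quad}. This shows that $\hat{\bth}_n-\bth^*$ solves the normal equations of the linear regression with design $S(t_i)$, up to an error $O_p(1/n)$.

\medskip\noindent\textbf{Remark} The closed forms in \citet{wang2024} are a special case of \eqref{eq:HV}. Let $E_{jk}$ be the matrix units. By \eqref{eq:S},
\[
S(t)=\big(e^{A^*t},Z_{11}(t)\bx_0^*,\dots,Z_{dd}(t)\bx_0^*\big),\qquad
Z_{jk}(t)=\int_0^te^{A^*(t-s)}E_{jk}e^{A^*s}\,ds .
\]
Under A2, write $A^*=Q\,\mathrm{diag}(\lambda_1,\dots,\lambda_d)\,Q^{-1}$. Then $Z_{jk}(t)=Q\{(Q^{-1}E_{jk}Q)\circ U(t)\}Q^{-1}$, where $\circ$ is the entrywise product and $U_{lm}(t)=\int_0^te^{\lambda_l(t-s)+\lambda_ms}\,ds$. This integral is $te^{\lambda_lt}$ for $l=m$ and $(e^{\lambda_lt}-e^{\lambda_mt})/(\lambda_l-\lambda_m)$ otherwise, which is their formula.

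\medskip\noindent\textbf{Remark} The original versions of Theorems~\ref{thm:cons} and~\ref{thm:normal} also assume A2. That condition serves in Theorem~\ref{thm:ident} to exclude every real competitor at every step size. For the asymptotic results it is enough to exclude competitors in a compact set at small step sizes, and Lemma~\ref{lem:main}(a) does this under A1 alone.

\section{Related Work}

We discuss three lines of work and indicate what we take from each.

\subsection{Identifiability of Linear ODE Systems}

Condition A1 and the recovery of $e^{A\Delta t}$ from consecutive samples appear in \citet{stanhope2014}; see also \citet{qiu2022}. Theorem~\ref{thm:ident} is due to \citet{wang2024}. Their proof invokes the characterization of matrices with a unique real logarithm, which goes back to \citet{culver1966}. The commutation argument we use instead is standard linear algebra. For a known initial state, \citet{petrica2024} show that local identifiability on a uniform grid is equivalent to cyclicity for $e^{A\Delta t}$, and they give local error bounds under bounded noise.

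\subsection{Least Squares Estimation for ODE Systems}

The closest work is again \citet{wang2024}, whose proof is the only earlier one we know for this model. They derive consistency from a uniform convergence lemma of \citet{newey1994} and an M-estimation theorem in \citet{vaart1998}. For normality they use convergence of the empirical Hessian, compute $H$ and $V$ block by block, and prove invertibility by elimination in a system of $d+1$ vector equations. Our proof needs neither the limit of $M_n$ nor its Hessian. We share with theirs the use of the first-order condition, of derivatives at $t=0$ to bring in A1, and of the Lindeberg--Feller theorem.

One could instead appeal to the general theory of nonlinear regression \citep{jennrich1969,wu1981} or its version for ODEs \citep{xue2010}. This moves the uniform convergence arguments into the citation and leaves separation and invertibility to be checked. In our argument, one check of that kind and one summation by parts replace the general theory.

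For ODEs that are linear in the parameters, \citet{dattner2015} characterize identifiability by a Gram matrix and prove $\sqrt n$-consistency of integral-matching estimators, which differ from NLS. \citet{ahmed2026} prove finite-sample bounds for general ODEs under separate assumptions of local curvature and global separation. Their Remark~1 gives a condition on the vector field under which the Gram matrix of the sensitivities is positive definite. This corresponds to the case $\bth=\bth^*$ of our bound on $\Gamma(\bth)$.

\subsection{Exact Linearization and Convergence Rates}

Identity \eqref{eq:key} is Duhamel's formula. In inverse problems such formulas are called pseudo-linearization identities and are used to prove stability; see \citet{stefanov1998} and, in a statistical setting, \citet[Section~2.2.2]{castre2026}. Convergence rates for NLS under an assumed two-sided Lipschitz bound on the regression function go back to \citet{ivanov1976} and \citet{rao1984}. Starting from $M_n(\hat{\bth}_n)\le M_n(\bth^*)$ is the ``basic inequality'' method \citep{geer2000}, and summation by parts is classical. What we add is the combination of these devices into a direct proof of the theorems above.

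\section{Conclusion}

We gave short proofs of the identifiability, consistency and asymptotic normality theorems of \citet{wang2024}. The last two follow from the exact identity \eqref{eq:key} and hold with no assumption on the eigenvalues. We did not revisit their corollaries on aggregated and time-scaled observations.

In the asymptotic proofs, equal spacing is used only through the inclusion $t_i\in[(i-1)T/n,\,iT/n]$. Theorems~\ref{thm:cons} and~\ref{thm:normal} therefore hold for all deterministic sampling times with this property. Observing the full state, by contrast, is essential to our proof of Lemma~\ref{lem:main}(a). A comparably short treatment of partially observed systems would need a further idea.

\appendix
\section{Detailed Proofs}

Apart from calculus, linear algebra and elementary probability (Markov's inequality and Slutsky's lemma), we use only the central limit theorem stated in Appendix~\ref{app:normal}.

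\subsection{Proof of Theorem~\ref{thm:ident}}\label{app:ident}

\begin{proof}
By A2, $\R^d$ has a basis $\bq_1,\dots,\bq_d$ with $A\bq_j=\lambda_j\bq_j$. The matrix $B=e^{A\Delta t}$ has the distinct eigenvalues $\mu_j=e^{\lambda_j\Delta t}$, with eigenspaces $\R\bq_j$, and $\bx_k=B^{k-1}\bx_1$.

\medskip\noindent\textbf{Step i}: The samples $\bx_1,\dots,\bx_d$ span $\R^d$.

Given $m\ge0$, take a real polynomial $f$ of degree less than $d$ with $f(\mu_j)=\lambda_j^me^{-\lambda_jt_1}$ for all $j$. Then $A^m=f(B)e^{At_1}$, because the two sides agree on every $\bq_j$. So $A^m\bx_0=f(B)\bx_1$ is a linear combination of $\bx_1,\dots,\bx_d$, and A1 gives the claim.

\medskip\noindent\textbf{Step ii}: Any real pair $(\bx_0',A')$ with the same samples equals $(\bx_0,A)$.

We have $e^{A'\Delta t}\bx_k=\bx_{k+1}=B\bx_k$ for $k\le d$, so $e^{A'\Delta t}=B$ by Step i. Thus $A'$ commutes with $B$ and preserves its eigenspaces, that is, $A'\bq_j=\alpha_j\bq_j$ with $\alpha_j$ real. Now $e^{\alpha_j\Delta t}=\mu_j$ forces $\alpha_j=\lambda_j$. Hence $A'=A$ and $\bx_0'=e^{-At_1}\bx_1=\bx_0$.
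\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

\begin{proof}
By smoothness, $S_{\bth}(t)$ and each of its partial derivatives in $(\bth,t)$ are bounded on the compact set $K\times[0,T]$.

\medskip\noindent\textbf{Step i}: We prove (a).

Suppose $\bxi^\top\Gamma(\bth)\bxi=0$, where $\bxi=(\bv,E)$. Then $\bw(t)=S_{\bth}(t)\bxi$ vanishes on $[0,T]$, so \eqref{eq:forced} gives $\bv=\bzero$ and $E\bx^*(t)=\bzero$ on $[0,T]$. Differentiating $m$ times at $t=0$ gives $E(A^*)^m\bx_0^*=\bzero$ for all $m\ge0$, so $E=0$ by A1. Thus $\Gamma(\bth)$ is positive definite for every $\bth$. By continuity and compactness, $\Gamma(\bth)\succeq2cI$ on $K$ for some $c>0$.

By A6, $t_i\in[(i-1)T/n,\,iT/n]$. Every $C^1$ matrix function $F$ on $[0,T]$ therefore satisfies the Riemann sum bound
\begin{equation}\label{eq:riemann}
\Big\|\frac1n\sum_{i=1}^nF(t_i)-\frac1T\int_0^TF(t)\,dt\Big\|\le\frac Tn\max_{t\in[0,T]}\|\dot F(t)\| .
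\end{equation}
Taking $F=S_{\bth}^\top S_{\bth}$ gives $\|\Gamma_n(\bth)-\Gamma(\bth)\|\le C/n$ on $K$. So $\Gamma_n(\bth)\succeq cI$ on $K$ once $n\ge C/c$.

\medskip\noindent\textbf{Step ii}: We prove (b).

Define
\[
\br_n(s)=\frac1n\sum_{i:\,t_i\ge s}\beps_i,\qquad
\rho_n=\|\br_n(0)\|+\int_0^T\|\br_n(s)\|\,ds .
\]
By A5, $\E\|\br_n(s)\|^2\le\tr(\Sigma)/n$ for every $s$. Minkowski's inequality then gives $\E\rho_n^2\le(1+T)^2\tr(\Sigma)/n$. For a $C^1$ function $F:[0,T]\to\R^{d\times p}$, substituting $F(t_i)=F(0)+\int_0^{t_i}\dot F(s)\,ds$ yields
\[
\frac1n\sum_{i=1}^nF(t_i)^\top\beps_i=F(0)^\top\br_n(0)+\int_0^T\dot F(s)^\top\br_n(s)\,ds .
\]
For $F=S_{\bth}$ and $F=\partial_jS_{\bth}$, the left side is $\bb_n(\bth)$ and $\partial_j\bb_n(\bth)$ respectively. In both cases $F$ and $\dot F$ are bounded uniformly in $\bth\in K$, so the right side has norm at most $C\rho_n$.
\end{proof}

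\subsection{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

\begin{proof}
Let $n\ge n_0$ and $\hat{\bh}=\hat{\bth}_n-\bth^*$. Since $\hat{\bth}_n$ minimizes $M_n$ over $\Theta$ and $\bth^*\in\Theta$, identity \eqref{eq:quad} and Lemma~\ref{lem:main} give
\[
0\ \ge\ M_n(\hat{\bth}_n)-M_n(\bth^*)\ \ge\ c\|\hat{\bh}\|^2-2C\rho_n\|\hat{\bh}\| .
\]
Hence
\begin{equation}\label{eq:rate}
\|\hat{\bh}\|\le(2C/c)\,\rho_n .
\end{equation}
Squaring and taking expectations proves the bound. Consistency follows by Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:normal}}\label{app:normal}

We use the Lindeberg--Feller theorem in the following form \citep[Proposition~2.27]{vaart1998}. For each $n$, let $\bz_{n1},\dots,\bz_{nn}$ be independent centred random vectors in $\R^p$ with finite variances. Suppose that $\sum_i\var(\bz_{ni})\to V$, and that $\sum_i\E[\|\bz_{ni}\|^2\mathbf 1\{\|\bz_{ni}\|>\delta\}]\to0$ for every $\delta>0$. Then $\sum_i\bz_{ni}\xrightarrow{d}N(\bzero,V)$.

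\begin{proof}
\textbf{Step i}: We identify $H$ and $V$.

Applying the product rule to the first identity in \eqref{eq:quad} gives
\begin{equation}\label{eq:grad}
\tfrac12\partial_jM_n(\bth)=\big[\Gamma_n(\bth)\bh-\bb_n(\bth)\big]_j
+\tfrac12\bh^\top\partial_j\Gamma_n(\bth)\,\bh-\bh^\top\partial_j\bb_n(\bth).
\end{equation}
At $\bh=\bzero$ this reads $\nabla M_n(\bth^*)=-2\bb_n(\bth^*)$. So $\sqrt n\,\nabla M_n(\bth^*)$ has covariance $\frac4n\sum_iS(t_i)^\top\Sigma S(t_i)$, which by \eqref{eq:riemann} converges to the matrix $V$ in \eqref{eq:HV}. Differentiating $M(\bth)=\bh^\top\Gamma(\bth)\bh$ twice at $\bh=\bzero$ gives $H=2\Gamma(\bth^*)$, as in \eqref{eq:HV}. By Lemma~\ref{lem:main}(a), $H$ is positive definite, and so is $V\succeq2(\min_j\sigma_j^2)H$.

\medskip\noindent\textbf{Step ii}: We reduce to linear regression.

Let $n\ge n_0$. On the ball $K$ we have $\|\partial_j\Gamma_n\|\le C$, because $S_{\bth}$ and $\partial_jS_{\bth}$ are bounded, and $\|\partial_j\bb_n\|\le C\rho_n$, by Lemma~\ref{lem:main}(b). These bounds control the last two terms of \eqref{eq:grad}. Since $K$ is convex, they also give $\|\Gamma_n(\bth)-\Gamma_n(\bth^*)\|\le C\|\bh\|$ and $\|\bb_n(\bth)-\bb_n(\bth^*)\|\le C\rho_n\|\bh\|$. Therefore
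\[
\big\|\tfrac12\nabla M_n(\bth)-\Gamma_n(\bth^*)\bh+\bb_n(\bth^*)\big\|\le C\big(\|\bh\|^2+\rho_n\|\bh\|\big),\qquad\bth\in K .
\]
By A7 and Theorem~\ref{thm:cons}, $\hat{\bth}_n$ is interior to $\Theta$ with probability tending to one. On that event $\nabla M_n(\hat{\bth}_n)=\bzero$, so \eqref{eq:rate} gives $\|\Gamma_n(\bth^*)\hat{\bh}-\bb_n(\bth^*)\|\le C\rho_n^2$. As $\sqrt n\,\E\rho_n^2\to0$ and $\|\Gamma_n(\bth^*)^{-1}\|\le1/c$, we obtain
\begin{equation}\label{eq:expansion}
\sqrt n\,(\hat{\bth}_n-\bth^*)=\{2\Gamma_n(\bth^*)\}^{-1}\,2\sqrt n\,\bb_n(\bth^*)+o_p(1).
\end{equation}

\medskip\noindent\textbf{Step iii}: We apply the central limit theorem.

Write $2\sqrt n\,\bb_n(\bth^*)=\sum_i\bz_{ni}$ with $\bz_{ni}=2n^{-1/2}S(t_i)^\top\beps_i$. By Step i, $\sum_i\var(\bz_{ni})\to V$. Since $\|\bz_{ni}\|\le Cn^{-1/2}\|\beps_i\|$, the Lindeberg sum is at most
\[
C^2\,\E\big[\|\beps_1\|^2\,\mathbf 1\{C\|\beps_1\|>\delta\sqrt n\}\big],
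\]
which tends to zero because $\E\|\beps_1\|^2<\infty$. Hence $2\sqrt n\,\bb_n(\bth^*)\xrightarrow{d}N(\bzero,V)$. Finally, $2\Gamma_n(\bth^*)\to H$ by \eqref{eq:riemann}, and the theorem follows from \eqref{eq:expansion} and Slutsky's lemma.
\end{proof}

\end{document}
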